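# Distribution-Free Guarantees for Evidence Maximisation in Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process classifiers are normally fitted by maximising the marginal likelihood, or a variational lower bound on it, over a continuum of kernels. We prove a distribution-free guarantee for this procedure. For every Gaussian process prior and every approximate posterior, the excess error of the Bayes classifier is bounded by a universal function of the excess free energy per example. The theorem needs no tempering, smoothness or testing condition, and it remains informative when the posterior fits the label noise. It is false for general priors and false for the Gibbs classifier. Choosing all parameters of a squared-exponential kernel from the training sample, over their whole unbounded range, costs only a logarithmic term. The same is true in Seeger's PAC-Bayesian bound, which answers a question he left open. It follows that exact, variational and sparse variational Gaussian process classifiers with evidence-tuned kernels are strongly universally consistent. In contrast, tuning by the Laplace approximation to the evidence is inconsistent on a smooth one-dimensional problem.

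**Keywords:** Gaussian Processes, Marginal Likelihood, PAC-Bayesian Framework, Universal Consistency, Variational Inference, Laplace Approximation.

## 1. Introduction

Much of the appeal of Bayesian learning is that it comes with a rule for choosing the model: prefer the one under which the data are most probable (MacKay, 1992). In Gaussian process classification (GPC) this is the everyday method. One maximises the marginal likelihood, or *evidence*, or a tractable substitute for it, over the parameters of a kernel. One then classifies with the predictive probabilities of the resulting posterior. Both steps use the same sample. We ask whether the procedure can be trusted when nothing is known about the data distribution.

Seeger (2002) proved distribution-free bounds for GPC and identified two respects in which they stop short of this procedure. They concern the randomised Gibbs classifier, and reach the Bayes classifier only at the cost of a factor two. They also require the kernel to be fixed in advance or taken from a finite list. He left both as open problems, and for the first he suggested exploiting the special form of the prior and posterior. There is also a third gap: a bound on the difference between test and training error does not show that the evidence selects a good classifier.

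We address all three points. Our main result shows that, for Gaussian process priors, a nearly optimal value of the evidence or of its variational bound forces nearly optimal predictions. It yields what is, to our knowledge, the first universal consistency theorem for GPC with a kernel tuned in this way. We also show that the conclusion fails for the Laplace approximation.

The rest of this section fixes the setting and reviews earlier work. Section 2 contains the main result, whose proof is in Appendix A. Section 3 applies it to particular methods and treats the Laplace approximation. Section 4 gives two examples which delimit the theorem, and Section 5 discusses what remains open. Notation and standard facts are collected in Appendix D.

### 1.1 The Binary Classification Problem. Consistency

The sample $S=\{(x_i,t_i)\}_{i=1}^n$ is drawn i.i.d. from an unknown distribution on $\mathcal X\times\{-1,+1\}$. We write $\eta(x)=\Pr\{t=+1\mid x\}$ and $\|f\|_1=\mathrm E_x|f(x)|$. The smallest possible error probability, $\mathrm{err}_*$, is attained by thresholding $\eta$ at $1/2$. If we threshold an estimate $p$ instead, then (Devroye et al., 1996, Theorem 2.2)
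$$\mathrm{err}(p)\le \mathrm{err}_*+2\|p-\eta\|_1. \tag{1}$$
A method is *strongly universally consistent* if its error tends to $\mathrm{err}_*$ almost surely for every data distribution.

Let $P_*=\prod_{i=1}^n\Pr\{t_i\mid x_i\}$ be the true probability of the observed labels. Then $-n^{-1}\log P_*$ tends almost surely to the conditional entropy $H$ of $t$ given $x$.

### 1.2 The Approach. Gaussian Process Models and Free Energy

The model has a latent function $y(\cdot)$ and a noise distribution $P(t\mid y)=F(ty)$. Throughout, $F$ is the logistic function $\sigma$ or the standard normal c.d.f. $\Phi$, and $\ell=-\log F$. We are given kernels $K_\theta$, $\theta\in\Theta$, and $P_\theta$ is the zero-mean Gaussian process with kernel $K_\theta$. Our principal example is the kernel of Williams and Barber (1998) on $\mathbb R^d$,
$$K_\theta(x,x')=v_0\exp\Big(-\frac12\sum_{l=1}^d w_l(x_l-x_l')^2\Big)+v_1,\qquad v_0>0,\quad v_1,w_l\ge0. \tag{2}$$

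A *learning rule* maps $S$ to a pair $(\theta,Q)$, where $Q$ is any distribution over latent functions. Its predictive probability is $p_Q(x)=\mathrm E_Q[F(y(x))]$. The *Bayes classifier* thresholds $p_Q$ at $1/2$; for Gaussian $Q$ this amounts to taking the sign of the posterior mean. The *Gibbs classifier* predicts $\operatorname{sgn}y(x)$ with $y\sim Q$.

The *free energy*, or negative evidence lower bound, is
$$\mathcal F(\theta,Q)=\sum_{i=1}^n\mathrm E_Q[\ell(t_iy(x_i))]+\mathrm D[Q\,\|\,P_\theta].$$
Its minimum over $Q$ is the negative log evidence, and is attained by the exact posterior. We call
$$\mathrm{reg}(\theta,Q)=\mathcal F(\theta,Q)+\log P_*$$
the *regret*. The second term is unknown, but does not depend on $(\theta,Q)$. Maximising the evidence or its lower bound is therefore the same as minimising the regret.

### 1.3 The PAC-Bayesian Theorem and Other Earlier Work

Let $\mathrm{emp}(Q)$ and $\mathrm{gen}(Q)$ be the expected training and generalisation errors of the Gibbs classifier. Building on McAllester's theorem (see McAllester, 2003), Seeger (2002) shows that for fixed $\theta$, with probability at least $1-\delta$,
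$$\mathrm{gen}(Q)\le \mathrm{kl}^{-1}\Big(\mathrm{emp}(Q),\ \frac{\mathrm D[Q\,\|\,P_\theta]+\log((n+1)/\delta)}{n}\Big). \tag{3}$$
Reeb et al. (2018) learn $\theta$ by rounding it to a fixed bounded grid. Germain et al. (2015) and Masegosa et al. (2020) improve on the factor two for majority votes. In all these bounds the complexity term vanishes only if $\mathrm D[Q\,\|\,P_\theta]=o(n)$, and a nearly maximal evidence does not imply this (Section 4.1). Margin bounds for learned kernels (Srebro and Ben-David, 2006) do not involve the evidence.

The free energy does control the risk for arbitrary priors if the likelihood is *tempered*, so that the relative entropy gets a weight larger than one (Zhang, 2006; Alquier and Ridgway, 2020). At weight one, Bayesian methods with general priors can be inconsistent (Barron et al., 1999; Grünwald and Langford, 2007; Zhu et al., 2026). What survives in general is a bound on the risk *averaged over all smaller sample sizes* (Barron, 1987; Seeger et al., 2008). That bound does not control the classifier trained on the whole sample.

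Bayesian nonparametrics provides consistency and contraction theorems for Gaussian process priors (Ghosal and Roy, 2006; van der Vaart and van Zanten, 2009), variational posteriors (Zhang and Gao, 2020) and evidence maximisation (Rousseau and Szabó, 2017). Where they apply, they can give much faster rates than ours. They rest on prior mass, sieve or testing conditions under which the posterior concentrates near the truth. We assume no such conditions, and our posteriors need not concentrate.

## 2. A PAC-Bayesian Theorem for Bayes Classifiers with Learned Kernels

We first define the size of a family of kernels. We then state the main result, followed by the extension of (3).

### 2.1 The Size of a Family of Kernels

The priors $P_\theta$ are typically mutually singular, so we compare the distributions they induce on finitely many labels. For a positive semidefinite $N\times N$ matrix $A$, define
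$$L_A(\tau)=\mathrm E_{y\sim \mathcal N(0,A)}\prod_{j=1}^N F(\tau_jy_j),\qquad \tau\in\{-1,+1\}^N .$$
We say that a distribution $L'$ *covers* $L$ if
$$L(B)\le 2L'(B)+e^{-N^2}\qquad\text{for all }B\subset\{-1,+1\}^N. \tag{4}$$

Let $M(N)$ be the least integer $M$ with the following property. For any $N$ inputs there are positive semidefinite matrices $A_1,\dots,A_M$ such that each $L_{K_\theta}$ is covered by some $L_{A_i}$, where $K_\theta$ denotes the kernel matrix on these inputs. A single kernel has $M(N)=1$. For kernels with positive diagonal, define $M^0(N)$ in the same way, using the law of $(\operatorname{sgn}y_j)_j$ in place of $L_A$.

**Proposition 1** *There is an absolute constant $c$ such that the following hold for $N\ge2$.*

*(a) For the entire family (2), both $\log M(N)$ and $\log M^0(N)$ are at most $c\,d\log(N+d)$.*

*(b) If $K_\theta(x,x)\le V$ with $V\ge1$, and the functions $(x,x')\mapsto K_\theta(x,x')$ have pseudo-dimension $p\ge1$, then $\log M(N)\le c\,p\log(NV)$.*

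The proof is in Appendix B. Part (a) places no bound on the inputs, the parameters or the conditioning of the kernel matrix.

### 2.2 Main Result

**Theorem 2 (Free energy bound for the Bayes classifier)** *For every data distribution, every family of kernels, every learning rule and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|p_Q-\eta\|_1\le 50\left(\frac{\mathrm{reg}(\theta,Q)_++\log\big(60\,n\,M(2n)/\delta\big)}{n}\right)^{1/5}. \tag{5}$$
*The error of the Bayes classifier then exceeds $\mathrm{err}_*$ by at most twice this amount.*

No property of the selected kernel appears in (5), not even its amplitude. The bound depends on $(\theta,Q)$ only through $\mathcal F$ and is nondecreasing in it. A rule which minimises the free energy therefore attains the smallest value of the bound available in the family.

The proof has three steps.

1. Small regret implies that the exact posterior predicts well at *some* sample size slightly below $n$. This holds for any prior.
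2. By log-concavity, a draw from that posterior can be coupled to a draw consistent with $Q$, at a squared distance much smaller than $n$ in whitened coordinates.
3. A ball of that radius around a Gaussian point meets only $e^{o(n)}$ cells of *any* arrangement of $2n$ hyperplanes. Since the two draws agree on nearly all training labels, they must agree on most test labels too.

### 2.3 The Gibbs Bound with a Learned Kernel

The same notion of size extends the computable bound (3). Priors built from a ghost sample are due to Catoni (2007), and Awasthi et al. (2020) use covers of sample-dependent priors. The new ingredient here is Proposition 1(a).

**Theorem 3** *For every data distribution and every learning rule, with probability at least $1-\delta$,*
$$\mathrm{gen}(Q)\le \mathrm{kl}^{-1}\Big(\mathrm{emp}(Q),\ \frac{\mathrm D[Q\,\|\,P_\theta]+\log\big(4(n+1)M^0(n^2+n)/\delta\big)}{n}\Big)+\frac2n .$$

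For the family (2), one may thus choose $\theta$ in any way at an additive cost of $O(d\log(n+d))$ in the numerator, without rounding $\theta$ or changing $Q$.

**Proof** Draw $n^2$ further examples, and put $N=n^2+n$ and $M=M^0(N)$. Let $\mathrm{all}(Q)$ be the Gibbs error on all $N$ examples. Given $S$, Chebyshev's inequality shows that the Gibbs error on the new examples is at least $\mathrm{gen}(Q)-1/n$ with probability at least $3/4$. In that case $\mathrm{all}(Q)\ge\mathrm{gen}(Q)-2/n$.

Now condition on the $N$ examples up to order. Let $\bar L$ be the mixture which gives weight $2/(2M+1)$ to each covering distribution and $1/(2M+1)$ to the uniform distribution. By (4), the law of the sign vector under any $P_\theta$ is at most $3M\bar L$. Hence its law $\rho$ under $Q$ satisfies
$$\mathrm D[\rho\,\|\,\bar L]\le \mathrm D[Q\,\|\,P_\theta]+\log(3M).$$

For a fixed sign vector with error $\hat e$ on $S$ and $\bar e$ on all examples, we have $\mathrm E\exp(n\,\mathrm{kl}(\hat e\,\|\,\bar e))\le n+1$. This is shown for sampling with replacement by Seeger (2002, Appendix A), and Hoeffding's comparison transfers it to sampling without replacement. Average over $\bar L$, and apply Markov's inequality, convex duality and Jensen's inequality. Except with probability $3\delta/4$,
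$$n\,\mathrm{kl}(\mathrm{emp}(Q)\,\|\,\mathrm{all}(Q))\le \mathrm D[Q\,\|\,P_\theta]+\log\frac{4(n+1)M}{\delta}.$$
Any sample $S$ which violates the theorem violates this inequality with conditional probability at least $3/4$. The claim follows. ∎

## 3. Applications to Concrete Methods

### 3.1 Exact, Variational and Sparse Variational Classification

For each $\theta$, let $\mathcal Q_n(\theta)$ be one of the following classes.

* **Exact inference:** all distributions $Q$.
* **Gaussian variational inference:** those which are Gaussian at the training inputs and are extended by the conditional prior.
* **Sparse variational inference** (Titsias, 2009; Hensman et al., 2015): the same, with $k_n$ freely chosen inducing inputs in place of the training inputs. We only require $k_n\to\infty$.

**Theorem 4 (Universal consistency)** *Use the kernels (2), and fix any $\theta_0$ with all $w_l>0$. Suppose that a learning rule satisfies*
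$$\mathcal F(\theta,Q)\le\inf_{Q'\in\mathcal Q_n(\theta_0)}\mathcal F(\theta_0,Q')+o(n).$$
*Then for every distribution on $\mathbb R^d\times\{-1,+1\}$, almost surely, $\|p_Q-\eta\|_1\to0$ and $\mathrm{err}(p_Q)\to\mathrm{err}_*$.*

The hypothesis holds for global maximisation over any parameter set containing $\theta_0$. It also holds for any local search which first optimises $Q$ at $\theta_0$ and never worsens its objective afterwards.

**Proof** Apply Theorem 2 with $\delta=n^{-2}$. By Proposition 1(a), the Borel–Cantelli lemma and (1), it suffices to show that $\limsup\mathcal F(\theta,Q)/n\le H$ almost surely.

Fix $\varepsilon>0$. Clipping $F^{-1}(\eta)$ gives a bounded function $f_0$ with $\mathrm E\,\ell(tf_0(x))\le H+\varepsilon$. The reproducing kernel Hilbert space of $K_{\theta_0}$ contains that of its squared-exponential part. It is therefore dense in $L^2$ of any distribution on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63).

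Take a dense sequence of distinct points $z_j$, and orthonormalise the functions $K_{\theta_0}(z_j,\cdot)$ to obtain a basis $e_j$ of this space. Under the prior, $y=\sum_jg_je_j$ with independent standard normal $g_j$. The vector $(g_1,\dots,g_k)$ is an invertible linear function of $(y(z_1),\dots,y(z_k))$, and $\sum_je_j(x)^2=v_0+v_1$.

Let $Q_0$ replace the law of $g_j$ by $\mathcal N(c_j,\kappa)$ for $j\le k$. By density and dominated convergence, we can choose $k$, the $c_j$ and $\kappa>0$ so that $\mathrm E_x\mathrm E_{Q_0}(y(x)-f_0(x))^2$ is as small as we wish. Since $|\ell'(y)|\le1+|y|$, we can make the expected loss of $Q_0$ at most $H+2\varepsilon$. Its relative entropy is finite, so the strong law gives $\lim\mathcal F(\theta_0,Q_0)/n\le H+2\varepsilon$.

The distribution $Q_0$ belongs to the first class, and to the third once $k_n\ge k$. For the second class, keep its marginal at the training inputs and extend by the conditional prior. This preserves the loss term and does not increase the relative entropy. ∎

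### 3.2 Laplace Gaussian Process Classification

Take $F=\sigma$. The posterior mode is $\hat f=\sum_i\alpha_iK_\theta(x_i,\cdot)$, where $\alpha_i=t_i\sigma(-t_i\hat f(x_i))$. Let $W$ be diagonal with entries $|\alpha_i|(1-|\alpha_i|)$. The Laplace approximation to the negative log evidence (Williams and Barber, 1998) is
$$\mathcal F_{\rm Lap}(\theta)=\sum_i\ell(t_i\hat f(x_i))+\frac12\alpha^TK_\theta\alpha+\frac12\log\det\big(I+W^{1/2}K_\theta W^{1/2}\big), \tag{6}$$
and the classifier is $\operatorname{sgn}\hat f$. This quantity is not a free energy, and it can fall far below the true negative log evidence.

**Theorem 5 (The Laplace evidence is inconsistent)** *There are a smooth function $\eta:[0,1]\to(0,1)$ and a constant $V_0$ with the following property. Let the inputs be uniform on $[0,1]$, and fix $V\ge V_0$. Choose $\theta$ to minimise (6), up to $o(n)$, over the kernels (2) with $v_0,v_1\le V$. Then the expected error of $\operatorname{sgn}\hat f$ stays bounded away from $\mathrm{err}_*$ as $n\to\infty$.*

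The proof is in Appendix C. When one class is rare, a constant plus white noise can achieve a Laplace score of only about $nH/2$. No smooth explanation of the labels can compete with this, so the selected length scale shrinks to the spacing of the inputs. By Theorem 4, exact and variational evidence maximisation are consistent on the same problem with the same parameter set.

The Laplace method is known to be biased for binary mixed models (Breslow and Lin, 1995) and inaccurate for GPC at large amplitudes (Kuss and Rasmussen, 2005). Theorem 5 shows that the damage can persist in the limiting classification error.

## 4. Two Examples

In both examples the inputs are uniform on $[0,1]$ and $\eta\equiv3/4$.

### 4.1 Comparison with the Gibbs Classifier

Take $F=\Phi$ and $v_0=v_1=1$, and let $w\to\infty$. A learning rule can approach this limit as closely as it likes. In the limit, $y(x)$ is a shared standard normal variable $b$ plus independent standard normal noise at each input. Given $b$, the labels are Bernoulli with parameter $\Phi(b/\sqrt2)$.

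The exact posterior therefore has regret $O(\log n)$, and $b$ concentrates at $b_*=\sqrt2\,\Phi^{-1}(3/4)$. The Bayes classifier attains the optimal error $1/4$ in the limit, as Theorem 2 requires. The Gibbs error tends to $1/4+\Phi(-b_*)/2\approx0.335$. Each label tilts its own noise variable by a fixed amount, so $\mathrm D[Q\,\|\,P_\theta]$ is of order $n$.

Theorem 2 is thus a guarantee for model averaging which cannot be obtained by first bounding the Gibbs error.

### 4.2 Comparison with General Priors

Split $[0,1]$ into $n^3$ equal cells. Draw $\lceil\exp(nH+n^{2/3})\rceil$ functions, each taking independent values on the cells: $+n$ with probability $3/4$ and $-n$ otherwise.

With probability tending to one, the inputs fall into distinct cells and $P_*\ge\exp(-nH-n^{2/3}/2)$. Hence, with probability tending to one, some function matches every label. Fix a list of functions for which this remains true, and use the uniform prior on it.

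The point mass $Q$ at a matching function has regret $O(n^{2/3})$, yet $|p_Q-\eta|\ge1/4-o(1)$ everywhere. So Theorem 2 fails for general priors, even for a single prior fixed in advance.

## 5. Discussion

We have shown that, for Gaussian process priors, the criterion which practitioners already optimise controls the error of the classifier which they actually use. The posterior may memorise the label noise. But a Gaussian prior with nearly optimal evidence cannot let this memorisation affect many predictions elsewhere. The guarantee passes to every variational approximation and to continuous kernel selection. It does not pass to the Laplace evidence.

### 5.1 Future Work

Theorem 2 is not a numerical certificate. It involves the unknown $P_*$, and its constant is large. Theorem 3 is the bound to use when an observable guarantee is needed.

We do not know the best exponent in (5). Estimating a constant $\eta$ with a constant kernel shows that it cannot exceed $1/2$. We also do not know whether the evidence computed by expectation propagation leads to a consistent classifier, or whether Theorem 5 remains true when $v_1$ is fixed to zero.

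## Appendix A. Proof of the Main Result

### A.1 Two Geometric Lemmas

Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^N$. For $\tau\in\{-1,+1\}^N$, let $V_\tau$ be the set of points at which $h_j>0$ exactly when $\tau_j=+1$. The distance to an empty set is infinite.

**Lemma 6** *For $g\sim\mathcal N(0,I)$ and $\lambda>0$,*
$$\mathrm E\sum_\tau e^{-\lambda\,\mathrm{dist}(g,V_\tau)^2/2}\le\big(1+(1+\lambda)^{-1/2}\big)^N .$$

For central arrangements, this is closely related to the formulas of Klivans and Swartz (2011) and McCoy and Tropp (2014). We give a direct proof.

**Proof** Fix $g$ and $r>0$, and consider the sign vectors which occur in the open ball of radius $r$ about $g$. By Pajor's lemma, their number is at most the number of sets $J\subset\{1,\dots,N\}$ which they shatter.

Let $J\ne\emptyset$ be shattered, and let $T\subset\mathbb R^J$ be the image of the ball under $h_J=(h_j)_{j\in J}$. Given $c\ne0$ in $\mathbb R^J$, choose $z^+\in T$ which is positive exactly where $c_j>0$, and $z^-\in T$ which is positive exactly where $c_j<0$. Then
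$$c^Tz^-\le0\le c^Tz^+,$$
and at least one inequality is strict. So $T$ lies in no hyperplane, and no hyperplane strictly separates it from the origin. Since $T$ is convex, $h_J$ is surjective and has a zero in the closed ball.

Thus the flat $E_J=\{h_J=0\}$ has codimension $|J|$ and is within distance $r$ of $g$. Put $E_\emptyset=\mathbb R^N$, and let $\mathcal J$ consist of $\emptyset$ and all $J$ with $h_J$ surjective. We have shown that
$$\#\{\tau:\mathrm{dist}(g,V_\tau)<r\}\le\#\{J\in\mathcal J:\mathrm{dist}(g,E_J)\le r\}.$$
Integrating against $\lambda re^{-\lambda r^2/2}\,dr$ gives
$$\sum_\tau e^{-\lambda\,\mathrm{dist}(g,V_\tau)^2/2}\le\sum_{J\in\mathcal J}e^{-\lambda\,\mathrm{dist}(g,E_J)^2/2}.$$
The variable $\mathrm{dist}(g,E_J)^2$ is noncentral chi-squared with $|J|$ degrees of freedom. The corresponding term therefore has expectation at most $(1+\lambda)^{-|J|/2}$. Summing over $J$ proves the lemma. ∎

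Write $\omega=(g,\xi)\in\mathbb R^N\times\mathbb R^N$. Let $\Pi$ be the distribution under which all coordinates are independent, with $g_j$ standard normal and $\xi_j$ having c.d.f. $F$. The variables $u_j=F(\xi_j)$ are then uniform on $(0,1)$. Primes will mark the same quantities for a second point $\omega'$.

The next lemma follows the method of Maurey (1991) and Bobkov and Ledoux (2000).

**Lemma 7** *Let $C$ be convex with $\Pi(C)>0$, and put $\Pi_C=\Pi(\cdot\mid C)$. For any distribution $\nu$ there is a coupling of $\omega\sim\nu$ and $\omega'\sim\Pi_C$ with*
$$\mathrm E\Big[\tfrac14\|g-g'\|^2+\|u-u'\|^2\Big]\le\mathrm D[\nu\,\|\,\Pi_C].$$

**Proof** Put $\psi=-\log F'$. Both noise models satisfy $F'\le1/2$ and $\psi''\ge2F'$. For real $\xi<\xi'$, with $u=F(\xi)$ and $u'=F(\xi')$,
$$\begin{aligned}\psi(\xi)+\psi(\xi')-2\psi\Big(\frac{\xi+\xi'}2\Big)&=\int_\xi^{\xi'}\min(x-\xi,\xi'-x)\,\psi''(x)\,dx\\&\ge4\int_u^{u'}\min(v-u,u'-v)\,dv=(u'-u)^2.\end{aligned}$$
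Let $e^{-\Psi}$ be the density of $\Pi$, and let $c(\omega,\omega')$ be the cost in the lemma. Summing over coordinates gives
$$c(\omega,\omega')\le\Psi(\omega)+\Psi(\omega')-2\Psi\big((\omega+\omega')/2\big).$$

Let $f_1,f_2$ be bounded and continuous with $f_1(\omega)+f_2(\omega')\le c(\omega,\omega')$. Apply the Prékopa–Leindler inequality to $e^{f_1-\Psi}1_C$, $e^{f_2-\Psi}1_C$ and $e^{-\Psi}1_C$. It gives $\mathrm E_{\Pi_C}[e^{f_1}]\,\mathrm E_{\Pi_C}[e^{f_2}]\le1$. By convex duality and Jensen's inequality,
$$\mathrm E_\nu f_1+\mathrm E_{\Pi_C}f_2\le\mathrm D[\nu\,\|\,\Pi_C].$$
Kantorovich duality now provides the coupling. ∎

### A.2 A Fixed Kernel on a Finite Population

Let $N=2n$. Fix a positive semidefinite matrix $A$ and numbers $\eta_1,\dots,\eta_N\in[0,1]$. Draw a uniform permutation $\pi$ of $\{1,\dots,N\}$. Given $\pi$, draw independent labels $t_1,\dots,t_n$ with $\Pr\{t_i=+1\}=\eta_{\pi(i)}$. Let $P_*$ be the conditional probability of the labels drawn.

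**Proposition 8** *Let $s\ge1$ and $a=(s/n)^{1/5}\le1/50$. With probability at least $1-4ne^{-s}$, the following holds. Every distribution $\rho$ on $\{-1,+1\}^N$ which satisfies*
$$\rho\{\tau_{\pi(i)}=t_i\text{ for all }i\le n\}=1,\qquad \mathrm D[\rho\,\|\,L_A]+\log P_*\le s \tag{7}$$
*also satisfies*
$$\sum_{i>n}\big|\rho\{\tau_{\pi(i)}=+1\}-\eta_{\pi(i)}\big|\le44\,an.$$

**Proof** Put $q_j=F((A^{1/2}g)_j)$. Let $\tau_j(\omega)=+1$ if $q_j>u_j$, and $-1$ otherwise. Under $\Pi$, the vector $\tau(\omega)$ has law $L_A$. Define
$$C_m=\{\omega:\tau_{\pi(i)}(\omega)=t_i\text{ for all }i\le m\},\qquad Z_m=\Pi(C_m),\qquad\Pi_m=\Pi(\cdot\mid C_m).$$
The condition $q_j>u_j$ says $(A^{1/2}g)_j>\xi_j$, so $C_m$ is convex. Write $p_m(j)=\Pi_m\{\tau_j=+1\}$.

Given $\rho$ satisfying (7), let $\tilde\rho=\sum_\tau\rho(\tau)\,\Pi(\cdot\mid\tau(\omega)=\tau)$. This distribution lives on $C_n$, and $\mathrm D[\tilde\rho\,\|\,\Pi]=\mathrm D[\rho\,\|\,L_A]$. Hence for all $m\le n$,
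$$\mathrm D[\Pi_m\,\|\,\Pi]=-\log Z_m\le\mathrm D[\tilde\rho\,\|\,\Pi]\le s-\log P_*. \tag{8}$$
Put $k=\lceil a^3n\rceil$. Since $a^3n=s/a^2\ge2500$, we have $k\le n/100$ and
$$2s+k\log2\le a^3n. \tag{9}$$
None of the exceptional events below depends on $\rho$.

*Step 1: a good posterior shortly before time $n$.* Let $\Delta_m$ be the average of $|p_m(j)-\eta_j|$ over the $N-m$ indices outside $\pi(\{1,\dots,m\})$. Given the first $m$ indices and labels, $\pi(m+1)$ is uniform on these indices. The ratio $Z_{m+1}/Z_m$ is the probability which $\Pi_m$ assigns to the next label. Also
$$\sqrt{p\eta}+\sqrt{(1-p)(1-\eta)}\le1-(p-\eta)^2/2 .$$
Successive conditioning and Jensen's inequality therefore give
$$\mathrm E\Big[\sqrt{Z_n/P_*}\,\exp\Big(\tfrac12\sum_{m<n}\Delta_m^2\Big)\Big]\le1.$$
Except with probability $e^{-s}$, we thus have $\sum_{m<n}\Delta_m^2\le2s+\log(P_*/Z_n)$. By (8) this is at most $3s$. Some $m\in\{n-k,\dots,n-1\}$ then has $\Delta_m\le\sqrt3\,a$, and so
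$$\sum_{i>n}|p_m(\pi(i))-\eta_{\pi(i)}|\le(n+k)\Delta_m\le2an. \tag{10}$$

*Step 2: change of measure.* We transfer exponential bounds from the prior to the posteriors, a device familiar from Barron et al. (1999). Suppose $G(\omega,\pi)$ satisfies $\mathrm E_\pi\mathrm E_\Pi e^G\le1$. Summing over the $2^n$ label vectors gives, for each $m\le n$,
$$\mathrm E\Big[P_*^{-1}\int_{C_m}e^G\,d\Pi\Big]\le2^{n-m}.$$
So except with probability $e^{-s}$,
$$\int_{C_m}e^G\,d\Pi\le2^{n-m}e^sP_*. \tag{11}$$
We use three choices of $G$.

First take $G=0$, for every $m<n$. For $m\ge n-k$, (8), (9) and (11) yield
$$\mathrm D[\tilde\rho\,\|\,\Pi_m]=\mathrm D[\tilde\rho\,\|\,\Pi]+\log Z_m\le a^3n. \tag{12}$$

Next let $\mathrm{bd}(\omega)=\#\{j:|q_j-u_j|\le a\}$. The $u_j$ are independent and uniform given $g$, so
$$\mathrm E_\Pi e^{\mathrm{bd}}\le(1+2a(e-1))^{2n}\le e^{7an}.$$
Take $G=\mathrm{bd}-7an$, for every $m<n$. For $m\ge n-k$, convex duality with (8), (9) and (11) gives
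$$\mathrm E_{\Pi_m}[\mathrm{bd}]\le7an+a^3n. \tag{13}$$

For the third choice, let $I=\pi(\{1,\dots,n-k\})$. For a fixed set $U$, the variable $|U\cap I|$ is hypergeometric, and $|I|/N\ge0.49$. Hoeffding's comparison gives
$$\mathrm E_\pi e^{-|U\cap I|}\le\big(1-0.49(1-e^{-1})\big)^{|U|}\le e^{-|U|/3}.$$
For a sign vector $\chi$, put $V_\chi(\xi)=\{g':\tau(g',\xi)=\chi\}$ and $U_\chi(\omega)=\{j:\chi_j\ne\tau_j(\omega)\}$. Define
$$G_1(\omega,\pi)=\max_\chi\Big[\frac{|U_\chi|}3-|U_\chi\cap I|-\frac{\mathrm{dist}(g,V_\chi(\xi))^2}{4a^2}\Big]-3an.$$
In $e^{G_1}$, bound the maximum by a sum and average over $\pi$. Then apply Lemma 6 for fixed $\xi$, with $\lambda=1/(2a^2)$. This gives
$$\mathrm E_\pi\mathrm E_\Pi e^{G_1}\le e^{-3an}(1+\sqrt2\,a)^{2n}\le1.$$
By (11) with $m=n$, convex duality and (8),
$$\mathrm E_{\tilde\rho}[G_1]\le2s. \tag{14}$$
Altogether we have excluded $2n+2\le4n$ events, each of probability at most $e^{-s}$.

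*Step 3: comparison.* Take $m$ from Step 1. By Lemma 7 and (12), we can couple $\omega\sim\tilde\rho$ and $\omega'\sim\Pi_m$ so that
$$\mathrm E\Big[\tfrac14\|g-g'\|^2+\|u-u'\|^2\Big]\le a^3n.$$
Consider the hybrid vector $\chi=\tau(g',\xi)$. Let $U$ be the set where it differs from $\tau(\omega)$, and $U'$ the set where it differs from $\tau(\omega')$.

If $j\in U'$, then $q_j'$ lies between $u_j$ and $u_j'$. So either $|u_j-u_j'|>a$ or $|q_j'-u_j'|\le a$. Thus $|U'|\le\|u-u'\|^2/a^2+\mathrm{bd}(\omega')$, and (13) gives
$$\mathrm E\Big[|U'|+\frac{\|g-g'\|^2}{4a^2}\Big]\le8an+a^3n. \tag{15}$$

Both points lie in $C_{n-k}$, so $\tau(\omega)$ and $\tau(\omega')$ agree on $I$. Therefore $U\cap I\subset U'$. Since $g'\in V_\chi(\xi)$, the definition of $G_1$ gives
$$\frac{|U|}3\le G_1(\omega,\pi)+3an+|U'|+\frac{\|g-g'\|^2}{4a^2}.$$
Combining this with (14) and (15),
$$\mathrm E\big[|U|+|U'|\big]\le6s+9an+4(8an+a^3n)\le42\,an.$$
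The vectors $\tau(\omega)$ and $\tau(\omega')$ can differ only on $U\cup U'$. Hence $\sum_j|\rho\{\tau_j=+1\}-p_m(j)|\le42an$. Adding (10) completes the proof. ∎

### A.3 Proof of Theorem 2

Put $M=M(2n)$. Fix an integer $s\ge1$ with $a=(s/n)^{1/5}\le1/50$. We claim that
$$\Pr\big\{\mathrm{reg}(\theta,Q)\le s-3,\ \ \|p_Q-\eta\|_1>50a\big\}\le7nMe^{-s}. \tag{16}$$

Draw $n$ ghost inputs. Given a sample in this event, the average of $|p_Q-\eta|$ over the ghost inputs exceeds $49a$ with probability at least $3/4$, by Chebyshev's inequality.

We may generate all $2n$ inputs as $x_i=z_{\pi(i)}$, with the $z_j$ i.i.d. and $\pi$ an independent uniform permutation. Condition on the $z_j$, and choose $M$ covering matrices for them. Except with probability $(4nM+1)e^{-s}$, the conclusion of Proposition 8 holds for all these matrices, and $P_*\ge2^{-n}e^{-s}$. The last part uses $\mathrm E[1/P_*]\le2^n$.

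Work on this event, and suppose that $\mathrm{reg}(\theta,Q)\le s-3$. Then
$$\mathcal F=\mathcal F(\theta,Q)\le2s-3+n\log2\le n-3.$$
Let $L=L_{K_\theta}$, and let $L'$ be the member of the cover which covers it. Define a label distribution $\rho_0$ as follows. Keep the observed training labels, draw $y\sim Q$, and draw the ghost labels from the noise model. The joint law of $y$ and these labels has relative entropy exactly $\mathcal F$ with respect to the joint law under the model. Marginalising gives $\mathrm D[\rho_0\,\|\,L]\le\mathcal F$.

Let $B=\{\tau:L(\tau)>4L'(\tau)\}$ and $\beta=\rho_0(B)$. By (4), $L(B)\le2e^{-4n^2}$. Data processing gives $\mathcal F\ge\beta\log(1/L(B))-\log2$, so $\beta\le1/(3n)$. For $\rho=\rho_0(\cdot\mid B^c)$, splitting the relative entropy over $B$ and $B^c$ gives
$$\mathrm D[\rho_0\,\|\,L]\ge(1-\beta)\,\mathrm D[\rho\,\|\,L]-\log2 .$$
Consequently
$$\mathrm D[\rho\,\|\,L']\le\frac{\mathcal F+\log2}{1-\beta}+\log4\le\mathcal F+3.$$
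So $\rho$ satisfies (7) for $L'$. Its ghost marginals differ from $p_Q$ by at most $\beta\le a$. The ghost average of $|p_Q-\eta|$ is therefore at most $45a$. This bounds the probability in (16) by $\frac43(4nM+1)e^{-s}\le 7nMe^{-s}$.

Finally put $s_0=\log(12nM/\delta)$. The bounds (16) for all admissible integers $s\ge s_0$ sum to at most $\delta$. Outside the union of these events, take
$$s=\big\lceil\max(\mathrm{reg}(\theta,Q)+3,\,s_0)\big\rceil\le\mathrm{reg}(\theta,Q)_++\log(60nM/\delta).$$
If $(s/n)^{1/5}\le1/50$, then (5) follows from (16). Otherwise, or if the regret is infinite, the right side of (5) exceeds one. The statement about the Bayes classifier follows from (1). ∎

## Appendix B. Proof of Proposition 1

**Part (a).** Fix inputs $z_1,\dots,z_N$. Let $L_{A,\beta}$ be the law of $(\operatorname{sgn}(y_j-\beta\xi_j))_j$, where $y\sim\mathcal N(0,A)$ and the $\xi_j$ are independent with c.d.f. $F$. For $\beta>0$ this equals $L_{A/\beta^2}$.

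Let $R_w$ be the matrix of the exponential factor in (2). By rescaling, $L_{K_\theta}=L_{R,\beta}$ with
$$R=\alpha R_w+(1-\alpha)\mathbf 1\mathbf 1^T,\qquad\alpha=\frac{v_0}{v_0+v_1},\qquad\beta=(v_0+v_1)^{-1/2}.$$
For $M^0$, keep $\beta=0$ throughout and omit all changes to $\beta$. Put $\varepsilon_1=e^{-10N^2}$ and $\varepsilon=\varepsilon_1/(N(d+2))$.

*Step 1: restricting the range.* If $\beta>1/\varepsilon$, replace it by $1/\varepsilon$. Both laws are within $N\varepsilon/2$ of uniform in total variation, so this costs at most $\varepsilon_1$.

Next raise $\beta$ to $\varepsilon$ if it is smaller, and clip $\alpha$ to $[\varepsilon,1-\varepsilon]$. For each $l$, let $\mathcal W_l$ be the union of the intervals $[\varepsilon/\Delta^2,\,1/(\varepsilon\Delta^2)]$ over the nonzero differences $\Delta=z_{il}-z_{jl}$. If there are none, $w_l$ is irrelevant and we put $\mathcal W_l=\{1\}$. Move $w_l$ to a nearest point of $\mathcal W_l$.

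If $w_l$ moves, then for each $\Delta$ the old and new values of $w_l\Delta^2$ are both at most $\varepsilon$ or both at least $1/\varepsilon$. Each factor $\exp(-w_l\Delta^2/2)$ thus changes by at most $\varepsilon$. With the new parameters, set
$$A=\alpha R_w+\gamma\mathbf 1\mathbf 1^T+\varepsilon I,\qquad\gamma=1-\alpha.$$
Then $\|A-R\|\le\varepsilon_1$, so $\|A^{1/2}-R^{1/2}\|\le\sqrt{\varepsilon_1}$.

Couple the two models by using $R^{1/2}g$ and $A^{1/2}g$ with common $g$ and $\xi$. Since $\mathrm E|\xi_j|\le2$, each variable $y_j-\beta\xi_j$ changes by at most $3\sqrt{\varepsilon_1}$ in mean absolute value. Its original density is at most $1/2$, because $R_{jj}=1$. Splitting at the threshold $\varepsilon_1^{1/4}$ shows that its sign changes with probability at most $4\varepsilon_1^{1/4}$. The total variation cost of this step is at most $5N\varepsilon_1^{1/4}\le e^{-N^2}$.

*Step 2: rounding.* Put
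$$T=4\big(d+\log(10N^2/\varepsilon)\big),\qquad h=\frac1{10N(T+d+1)}.$$
Round $w_l,\alpha,\gamma,\beta$ up to integer powers of $e^h$, marking the results with primes. Let
$$A'=e^{hd/2}\big(\alpha'R_{w'}+\gamma'\mathbf 1\mathbf 1^T+\varepsilon I\big).$$

Let $\phi_w$ be the density of $\mathcal N(0,\operatorname{diag}w)$, and put $e_\zeta=(e^{\mathrm i\zeta^Tz_j})_j$. Then $R_w=\int e_\zeta e_\zeta^*\,\phi_w(\zeta)\,d\zeta$. Since $\phi_w\le e^{hd/2}\phi_{w'}$, we have $A\preceq A'$.

Conversely, $\phi_{w'}\le e^{hT}\phi_w$ on the set $\sum_l\zeta_l^2/w_l'\le T$. The complement has $\phi_{w'}$-mass at most $2^{d/2}e^{-T/4}\le\varepsilon/(10N^2)$. Hence
$$R_{w'}\preceq e^{hT}R_w+\frac{\varepsilon}{10N}I,\qquad\text{and so}\qquad A\preceq A'\preceq e^{1/(5N)}A.$$
The density of $\mathcal N(0,A)$ is therefore at most $e^{1/10}$ times that of $\mathcal N(0,A')$. Since $F'$ is even and unimodal, the density of $\beta\xi$ is at most $e^{hN}\le e^{1/10}$ times that of $\beta'\xi$. Thus $L_{A,\beta}\le2L_{A',\beta'}$, which together with Step 1 gives (4).

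Each of the $d+3$ rounded numbers takes at most $N^2(2h^{-1}\log(1/\varepsilon)+2)=O((N+d)^7)$ values. This proves (a).

**Part (b).** By the pseudo-dimension bound in Appendix D, there are $(NV)^{O(p)}$ kernel matrices from the family such that every $K=K_\theta$ is within $1/(400N^7V)$ of one of them, $K'$, in every entry. Put $y=K^{1/2}g$ and $y'=K'^{1/2}g$.

The event $\|g\|\le3N$ fails with probability at most $2^{N/2}e^{-9N^2/4}\le e^{-N^2}$. On this event,
$$|y_j|,|y_j'|\le3N\sqrt V,\qquad |y_j-y_j'|\le\frac{3}{20N^2\sqrt V}.$$
Since $|\ell'(y)|\le1+|y|$, the log likelihoods of any label vector under $y$ and $y'$ differ by at most $3/5<\log2$. This gives (4). ∎

## Appendix C. Proof of Theorem 5

Let $\varepsilon$ be small, and put $\Lambda=\log(1/\varepsilon)$ and $V_0=\Lambda^2$. Choose a smooth $\eta$ with values in $[\varepsilon,3/4]$ which equals $\varepsilon$ outside an interval of length $\varepsilon^2$ and equals $3/4$ on a subinterval. Then $H\ge(1-\varepsilon^2)\varepsilon\Lambda$. If $n_+$ is the number of positive labels, $n_+/n$ tends almost surely to a limit in $[\varepsilon,\varepsilon+\varepsilon^2]$.

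Write $k_w(x,x')=e^{-w(x-x')^2/2}$ and $\hat f=b+f$, where
$$b=v_1\sum_i\alpha_i,\qquad f=v_0\sum_i\alpha_ik_w(x_i,\cdot).$$

*Step 1: white noise has a small score.* Take $v_0=\Lambda^2$ and $v_1=1$, and let $w\to\infty$. The kernel matrix tends to $v_0I+\mathbf 1\mathbf 1^T$, and (6) is continuous in this matrix. In the limit, the first two terms of (6) are the minimum over $(b,y)$ of
$$\sum_i\Big[\ell(t_iy_i)+\frac{(y_i-b)^2}{2v_0}\Big]+\frac{b^2}2.$$
Try $b=-\Lambda$, with $y_i=-\Lambda$ for negative labels and $y_i=0$ for positive ones. This bounds the minimum by $n\varepsilon+1.2\,n_++\Lambda^2/2$. In particular, $b=O(\sqrt n)$ at the mode.

At the mode, $\hat f(x_i)=b+v_0\alpha_i$. All positive examples share one value $v_0\alpha_i=\kappa$, and $\kappa/v_0\le e^{-b-\kappa}$. The negative examples have $|\alpha_i|\le e^b$, and these numbers sum to $n_+\kappa/v_0-b$.

If $b>0$, then $\kappa e^\kappa\le v_0$. If $b\le0$, then $ne^b\ge n_+\kappa/v_0$, which gives $\kappa^2e^\kappa\le v_0^2n/n_+$. In either case,
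$$\kappa\le\Lambda+4\log\Lambda+o(1).$$
Since $W_{ii}\le|\alpha_i|$, the log determinant in (6) is at most
$$\sum_i\log(1+v_0|\alpha_i|)+\log(1+n)\le n_+\log(1+\kappa)+n_+\kappa+O(\sqrt n).$$
Thus $\limsup_n\inf_\theta\mathcal F_{\rm Lap}(\theta)/n\le\varepsilon\big(\Lambda/2+O(\log\Lambda)\big)$ almost surely. Fix $\varepsilon$ so small that this is at most $0.6H$.

*Step 2: long length scales have a large score.* We find $c_0>0$ such that, with probability tending to one, every admissible $\theta$ with $\sqrt w\le c_0n$ has $\mathcal F_{\rm Lap}(\theta)\ge0.7nH$.

All three terms of (6) are nonnegative. We may assume that $\mathcal F_{\rm Lap}(\theta)\le n$, so that $v_0\alpha^TR_w\alpha\le2n$. For $w>0$, the Fourier transform $\hat k(\zeta)=\sqrt{2\pi/w}\,e^{-\zeta^2/(2w)}$ satisfies $\zeta^2\hat k(\zeta)\le2\sqrt w$. Plancherel's theorem gives
$$\int f'(x)^2\,dx\le2\sqrt w\,v_0^2\,\alpha^TR_w\alpha\le4Vc_0n^2.$$
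This bound is trivial for $w=0$.

Split $[0,1]$ into $m=\lceil n/T\rceil$ equal cells, containing $n_1,\dots,n_m$ inputs. The sum $\sum_jn_j^2$ has mean at most $(T+1)n$. Its variance is $O(n)$, because the events that two inputs share a cell are pairwise independent. So it is at most $(T+2)n$ with probability tending to one.

Replace $\hat f$ on each cell by its value at the left endpoint. Since $\ell$ is 1-Lipschitz, the Cauchy–Schwarz inequality shows that the total loss changes by at most
$$\Big(\frac1m\sum_jn_j^2\int f'(x)^2\,dx\Big)^{1/2}\le2(T+1)\sqrt{Vc_0}\;n.$$

The maximal likelihood among cellwise constant functions, summed over all label vectors, is at most $\prod_j(n_j+1)\le(1+T)^m$. By Markov's inequality, this maximal likelihood is at most $n(1+T)^mP_*$ with probability at least $1-1/n$. Uniformly in the parameters considered, therefore,
$$\frac{\mathcal F_{\rm Lap}(\theta)}n\ge H-\frac{\log(1+T)}T-2(T+1)\sqrt{Vc_0}-o(1).$$
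Choose $T$ large and then $c_0$ small. Together with Step 1, this shows that the selected kernel has $\sqrt w>c_0n$ with probability tending to one.

*Step 3: short length scales copy noisy labels.* Put $\gamma=\sigma(-1-2V)/2$, so that $\gamma<1/V$. Let $\mathcal E(x,t)$ be the event that exactly one input $x_i$ lies within $1/n$ of $x$, that its label is $t$, and that
$$\sum_{j\ne i}\exp\big(-c_0^2(n|x-x_j|-1)^2/2\big)\le\gamma. \tag{17}$$
On this event, if $\sqrt w>c_0n$, then
$$\sum_{j\ne i}k_w(x_i,x_j)\le\gamma,\qquad\sum_{j\ne i}k_w(x,x_j)\le\gamma\,k_w(x,x_i).$$
Since every $|\alpha_j|\le1$ and $\alpha_i$ has sign $t$,
$$t\hat f(x)\ge tb+v_0k_w(x,x_i)(|\alpha_i|-\gamma).$$
If $tb>1$, this is at least $1-V\gamma>0$. If $0\le tb\le1$, then $t\hat f(x_i)\le1+2V$. This gives $|\alpha_i|\ge2\gamma$, and again $t\hat f(x)>0$. So the classifier predicts $t$ at $x$ whenever $tb\ge0$.

Take disjoint closed intervals $X,X'\subset(0,1)$ of positive length, with $\eta=\varepsilon$ on $X$ and $\eta=3/4$ on $X'$. Let $x\in X$ and $x'\in X'$. Choose $r>1$ with
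$$\int_{|u|>r}e^{-c_0^2(|u|-1)^2/2}\,du\le\gamma/5.$$
Consider the windows of radius $r/n$ about $x$ and $x'$. With probability tending to $\varepsilon e^{-4r}$, each contains exactly one input, within $1/n$ of its centre, with labels $+1$ and $-1$ respectively. Given this, the other inputs are uniform outside the windows. For large $n$, each of the two sums (17) then has mean at most $\gamma/4$, so both are at most $\gamma$ with probability at least $1/2$.

Hence $\mathcal E(x,+1)\cap\mathcal E(x',-1)\cap\{\sqrt w>c_0n\}$ has probability bounded away from zero for large $n$, uniformly in $x$ and $x'$. On this event the classifier disagrees with the optimal one at $x$ if $b\ge0$, and at $x'$ if $b\le0$. Since $|2\eta-1|\ge1/2$ on both intervals, integrating over $X\times X'$ bounds the expected excess error away from zero. ∎

## Appendix D. Summary of the Notation and Standard Facts

Logarithms are natural, $r_+=\max(r,0)$, and $\mathrm D$ is relative entropy. We write $\mathrm{kl}$ for its Bernoulli case and $\mathrm{kl}^{-1}(q,\varepsilon)=\max\{p:\mathrm{kl}(q\,\|\,p)\le\varepsilon\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semidefinite order. Learning rules are assumed measurable in the sense that the quantities we integrate are measurable. We use the following facts.

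* **Convex duality.** If $\nu(C)=1$ and $G$ is bounded, then $\mathrm E_\nu G\le\mathrm D[\nu\,\|\,\Pi]+\log\int_Ce^G\,d\Pi$.
* **Hoeffding's comparison** (Hoeffding, 1963, Theorem 4). A continuous convex function of a sample sum has no larger expectation without replacement than with replacement.
* **Pajor's lemma** (Pajor, 1985). A family of sign vectors shatters at least as many index sets, including the empty one, as it has members.
* **The Prékopa–Leindler inequality.** If nonnegative functions satisfy $f_1(\omega)f_2(\omega')\le f_3((\omega+\omega')/2)^2$ for all $\omega,\omega'$, then $\int f_1\int f_2\le(\int f_3)^2$.
* **Kantorovich duality** (Villani, 2009, Theorem 5.10). For a continuous cost $c\ge0$, the least expected cost of a coupling is attained. It equals the supremum of $\mathrm Ef_1(\omega)+\mathrm Ef_2(\omega')$ over bounded continuous functions with $f_1(\omega)+f_2(\omega')\le c(\omega,\omega')$.
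* **Square roots** (Bhatia, 1997, Theorem X.1.1). Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$.
* **Pseudo-dimension** (Anthony and Bartlett, 1999, Theorem 12.2). On any $m$ points, a class of $[-V,V]$-valued functions of pseudo-dimension $p$ has a uniform $\varepsilon$-cover of size at most $(cmV/\varepsilon)^p$, for $\varepsilon\le V$ and an absolute constant $c$.
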